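\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\im}{Im}

\title{Secret Packet Drops as a Free Watermark: An Exact Condition for Authenticating the Sensors of an LQG System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physical watermarking exposes forged sensor data by adding secret noise to the control input, at a cost in performance. We ask when the packet drops of a lossy control link do the same job with nothing added. The plant is linear and Gaussian, and it is mean-square stabilized by the optimal LQG controller for the link. The drops are IID or Markovian, known to the operator and hidden from the attacker. The attacker knows the model, reads every true measurement and forges all of them by an arbitrary causal rule, but does not control the actuators. We give a necessary and sufficient rank condition for undetected attacks to be limited to $o(T)$ distortion energy in the innovations over $T$ steps. If the state matrix $A$ is invertible, we compute the subspace of output directions that the drops protect. If moreover $(A,K)$ is controllable, where $K$ is the Kalman gain, no input watermark of any power protects a larger subspace. If $A$ is invertible and the loop and the controller are stable under arbitrary drop sequences, the undetected energy in a protected direction is $T^{1/2+o(1)}$, and no input watermark attains a smaller exponent. The proofs use a statistic that compares the actual drop sequence with counterfactual ones and whose mean no such attacker can lower.
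\end{abstract}

\section{Introduction}
The operator of a cyber-physical system sees the plant only through its sensors. An adversary who forges their reports can steer the plant while everything appears normal, as the Stuxnet attack showed \cite{Chen2010}. If the adversary knows the model and can predict the applied inputs, passive monitoring is powerless, because he can simulate the plant.

Physical watermarking answers this threat by adding secret noise to the input. It was introduced against replay attacks in \cite{Mo2009} and optimized in \cite{Mo2015}. Satchidanandan and Kumar \cite{SK2017,SK2016} proved a much stronger guarantee for several classes of linear plants: an attacker who reads the true outputs and follows any strategy can pass the operator's tests only if the distortion he adds has zero average power. Later work treats non-Gaussian noise \cite{SK2020}, general plants under a parametric class of attacks \cite{Hespanhol2017}, and finite-sample tests \cite{Hespanhol2019}. All of these schemes pay for security with added excitation. The price can be reduced by watermarking only under suspicion \cite{Naha2022}. It can be avoided by filtering the measurements with a secret key \cite{Ferrari2021}, but this requires a trusted device at the sensor.

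Ozel, Weerakkody and Sinopoli \cite{Ozel2017,Weerakkody2017} observed that packet drops on the control link are also a secret random input. In \cite{Weerakkody2017} they combined drops with a Gaussian watermark and found in simulations that the drops can improve detection. Their guarantee covers forged outputs that are independent of the watermark, so it excludes an attacker who uses the true measurements. It leaves open whether the Gaussian component is needed at all, and whether drops resist arbitrary sensor attacks. There are reasons for doubt. A drop carries at most one bit, however many sensors there are. The attacker can estimate that bit from the true outputs. Moreover, the effect of a drop is proportional to the control input, which is computed from the attacker's own reports.

This article answers both questions. We keep the optimal LQG controller for the lossy link, assumed to be mean-square stabilizing, and add nothing to its output. We then study the distortion energy that an arbitrary causal sensor attacker, who does not see the drops, can hide in $T$ steps.
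\begin{enumerate}
\item For every such plant, this energy is either $o(T)$ or at least of order $T$. A rank condition decides which (Theorem \ref{thm:dichotomy}).
\item If $A$ is invertible, the protected output directions form an explicit subspace (Theorem \ref{thm:subspace}). If also $(A,K)$ is controllable, it contains every direction that any input watermark can protect (Theorem \ref{thm:limits}).
\item If $A$ is invertible and the loop and the controller are stable under arbitrary drop sequences, the hidden energy in a protected direction is $T^{1/2+o(1)}$. No input watermark has a better exponent (Theorems \ref{thm:limits} and \ref{thm:sqrt}).
\item For single-output plants with $CBLK\neq0$, where $L$ is the control gain, drops remain effective when the attacker reads the control packets. On a lossless link every input watermark fails against this attacker (Corollary \ref{cor:eaves}).
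\end{enumerate}

Several ingredients are borrowed. The distortion measure is that of \cite{SK2017}. Our statistic is a sequential form of the Bhattacharyya coefficient \cite{Kailath1967}, and it is motivated by Blackwell's principle that processing data cannot make two hypotheses easier to distinguish \cite{Blackwell1953}. The new step is an exact symmetry that makes this principle usable in closed loop, where the attacker influences the hypotheses being compared. Our lower bounds adapt the innovation sign flip of \cite{Guo2017} and the relative entropy arguments of \cite{Bai2017,Bash2013}.

\section{System Model}\label{sec:model}
We use the model of \cite{Weerakkody2017}, started at time $0$:
\begin{equation}
x_{k+1}=Ax_k+\eta_kBu_k+w_k,\qquad y_k=Cx_k+v_k .
\end{equation}
Here $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^p$, $y_k\in\mathbb{R}^m$, and $\eta_k\in\{0,1\}$ indicates whether $u_k$ is delivered. The noises $w_k\sim\mathcal{N}(0,Q)$ and $v_k\sim\mathcal{N}(0,R)$ are IID with $Q,R\succ0$. The pair $(A,B)$ is controllable and $(A,C)$ is observable. Let $P$ be the steady-state prediction error covariance of the Kalman filter, and let $x_0\sim\mathcal{N}(0,P)$. The initial state, the two noise sequences and the drop sequence are independent.

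We scale the outputs so that $CPC^T+R=I$. The Kalman gain is then $K=PC^T$, and $I-KC=(I+PC^TR^{-1}C)^{-1}$ is invertible. The operator receives reports $y_k^v$, which equal $y_k$ in normal operation, and learns $\eta_k$ from an acknowledgement. He computes the prediction $\hat x_k$ and the residue $z_k$ by
\begin{equation}
\hat x_{k+1}=A(\hat x_k+Kz_k)+\eta_kBu_k,\qquad z_k=y_k^v-C\hat x_k,\qquad \hat x_0=0. \label{eq:filter}
\end{equation}

\subsection{Control over a Lossy Link}
The drop sequence is a stationary Markov chain whose four transition probabilities $\pi(i,i')$ are at least some $p_*>0$. This includes IID drops with any rate in $(0,1)$. For an LQG cost with weights $W,U\succ0$, the optimal input is \cite{Schenato2007,Mo2013,Weerakkody2017}
\begin{equation}
u_k=L(\hat x_k+Kz_k),\qquad L=-(B^TSB+U)^{-1}B^TSA, \label{eq:lqg}
\end{equation}
where $S\succ0$ is given by Riccati equations that depend on the link. Set
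\[
A_0=A,\qquad A_1=A+BL,\qquad F_i=A_i(I-KC)\quad(i=0,1).
\]
We assume throughout that the loop is mean-square stable, that is, $\E\|A_{\eta_{t-1}}\cdots A_{\eta_0}\|^2$ decays geometrically in $t$. This holds when the optimal cost is finite \cite[Appendix]{Weerakkody2017}.

The controller is \eqref{eq:lqg} unless we speak of a \emph{general controller}. By this we mean any rule that computes $u_k$ from $y^v_{0:k}$, the drop sequence and an independent private seed $\omega'$, on either the lossy link or a lossless one ($\eta_k\equiv1$). General controllers include all input watermarks, of any distribution and power. We define $\hat x_k$ and $z_k$ by \eqref{eq:filter} for them as well.

\subsection{Counterfactual Estimates}
For a binary sequence $\theta$, let $\hat x_k(\theta)$ be the prediction that the operator would have computed from the same reports if the drops had been $\theta$. Thus $\hat x_0(\theta)=0$ and
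\begin{equation}
\begin{aligned}
\xi_k(\theta)&=(I-KC)\hat x_k(\theta)+Ky_k^v,\\
\hat x_{k+1}(\theta)&=A_{\theta_k}\xi_k(\theta)=F_0\hat x_k(\theta)+AKy_k^v+\theta_kBL\,\xi_k(\theta).
\end{aligned}\label{eq:counter}
\end{equation}
In particular, $\hat x_k=\hat x_k(\eta)$. Define
\[
\cV_k=\operatorname{span}\{\hat x_k(\theta)-\hat x_k(\theta'):\theta,\theta'\in\{0,1\}^k\}.
\]
This subspace depends only on the reports $y^v_{0:k-1}$. Let $\cX$ be the smallest subspace that contains $\im K$ and is invariant under $A_0$ and $A_1$, and let
\begin{equation}
\cR=\sum_{i=0}^{n-1}F_0^i\,BL\,\cX,\qquad \cR_{\max}=\sum_{i=0}^{n-1}F_0^i\im B .
\end{equation}
The subspace $\cX$ is also invariant under $BL$ and $I-KC$, so it contains $\cR$ and every $\xi_k(\theta)$. By \eqref{eq:counter} and the identity $F_1=F_0+BL(I-KC)$,
\begin{equation}
\cV_k\subset\cR\subset\cR_{\max},\qquad F_0\cR\subset\cR,\qquad F_1\cR\subset\cR. \label{eq:inclusions}
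\end{equation}
We write $\Pi_\cY$ for the orthogonal projector onto a subspace $\cY\subset\mathbb{R}^m$. We abbreviate $\Pi=\Pi_{C\cR}$ and $r=\dim C\cR$.

\section{Attack Model}\label{sec:attack}
\subsection{Attacker Capabilities}
The attacker knows the model, the controller and the detector. He reads all true outputs and has a random seed $\omega$ that is independent of the other sources of randomness. For $\ell\ge1$, we call him \emph{$\ell$-blind} if each report $y_k^v$ is a measurable function of
\[
\omega,\qquad y_{0:k},\qquad \eta_{0:k-\ell-1}.
\]
Only the last $\ell$ drops are hidden from such an attacker. An $\infty$-blind attacker is told no drops. We impose no linearity, stationarity or moment conditions, and attacks may start and stop at any time.

Let $\bar x_k$ be the prediction obtained from the true outputs and the applied inputs:
\[
\bar x_{k+1}=A(\bar x_k+K\nu_k)+\eta_kBu_k,\qquad \nu_k=y_k-C\bar x_k,\qquad\bar x_0=0 .
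\]
The inputs cancel in $x_k-\bar x_k$. Hence, under every attack and every general controller, the true innovations $\nu_k$ are IID $\mathcal{N}(0,I)$ and independent of $(\omega,\omega',\eta)$. As in \cite{SK2017}, the \emph{distortion} is
\[
d_k=z_k-\nu_k .
\]
With $a_k=y_k^v-y_k$ and $e_k=\hat x_k-\bar x_k$, we have
\begin{equation}
d_k=a_k-Ce_k,\qquad e_{k+1}=Ae_k+AKd_k,\qquad e_0=0. \label{eq:d}
\end{equation}
The drops do not appear in \eqref{eq:d}. So $d_k$ is a fixed linear function of $a_{0:k}$, and the attacker knows it. Conversely, he can realize any $d_k$ that he can compute by reporting $y_k+Ce_k+d_k$.

Fix $\delta\in(0,1/2)$. The \emph{undetected energy} $\cD_\ell(T;\cY)$ is the infimum of the numbers $\beta\ge0$ for which some test on the operator's first $T$ steps of data has false alarm probability at most $\delta$ and satisfies
\begin{equation}
\Prob\Big(\text{no alarm and }\sum_{k<T}\|\Pi_\cY d_k\|^2>\beta\Big)\le\delta
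\end{equation}
for every $\ell$-blind attacker. Clearly $\cD_\infty\le\cD_\ell$. We say that $\cY$ is \emph{protected} if $\cD_\infty(T;\cY)=o(T)$.

\begin{remark}\label{rem:physical}
If $A$ is Schur stable, \eqref{eq:d} bounds the energy of the output forgery $a$ by a constant times that of $d$. Since $K=PC^T$, it also bounds the energy of the estimation bias $e$ by a constant times that of $\Pi_{\im C}d$. If $A$ is unstable, a small distortion can cause a large bias under any controller, and our results bound only the distortion.
\end{remark}

\begin{remark}
The attacker of \cite{Weerakkody2017} may also inject an input $B^au_k^a$. He knows its effect on the outputs, so our results apply once this effect is subtracted from $y_k$. They do not rule out the covert attack that cancels the effect exactly \cite{Smith2015}, which no input watermark detects.
\end{remark}

\subsection{A Reflection Attack}
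The attacker is free in any direction in which he can compute the operator's prediction.

\begin{lemma}\label{lem:reflect}
Consider a general controller. Suppose that, before seeing $y_k$, the attacker can compute a unit vector $f_k$ and the number $f_k^TC\hat x_k$. Then he can realize $d_k=-2f_kf_k^T\nu_k$. This attack leaves the law of the operator's data unchanged, and the variables $f_k^T\nu_k$ are IID $\mathcal{N}(0,1)$.
\end{lemma}
\begin{proof}
He can compute $f_k^T\nu_k=f_k^T(y_k-C\hat x_k+Ce_k)$. Given $(\omega,\omega',\eta,\nu_{0:k-1})$, the vector $f_k$ is fixed, so $f_k^T\nu_k$ and $z_k=(I-2f_kf_k^T)\nu_k$ are standard normal. Hence $(z,\eta,\omega')$ has the same law as in normal operation. By \eqref{eq:filter}, the operator's data are a fixed function of this triple.
\end{proof}

\section{A Counterfactual Detector}\label{sec:detector}
The detector has a window length $\ell\geq1$ and a parameter $\varepsilon\in(0,1/100]$. Set $\Lambda=\varepsilon\log T$. From now on, $c$ denotes a constant that may change from line to line. It may depend on the system, $\delta$, $\ell$ and $\varepsilon$, but not on $T$, $k$ or the attacker. In the upper bounds we assume $r\ge1$, since they are trivial otherwise.

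A \emph{mask} is a finite set $b$ of times. Let $\eta^b$ be the drop sequence with the entries in $b$ flipped. The operator computes the effect of this flip on the predicted output, and truncates it once its energy exceeds $\Lambda$:
\begin{equation}
\Delta_i^b=C\big(\hat x_i(\eta^b)-\hat x_i(\eta)\big),\qquad
\tilde\Delta_i^b=\Delta_i^b\,\mathbf{1}\Big\{\sum_{t\le i}\|\Delta_t^b\|^2\le\Lambda\Big\}.
\end{equation}
Note that $\Delta_i^b=0$ for $i\le\min b$. He then forms
\begin{equation}
M_s^b=\exp\sum_{i\le s}\Big(\tfrac12z_i^T\tilde\Delta_i^b-\tfrac18\|\tilde\Delta_i^b\|^2\Big). \label{eq:M}
\end{equation}
For $\ell<k<T$, let $I_k=\{k-\ell,\dots,k-1\}$ and define
\begin{equation}
g_k=\rho_k\sum_{b\subset I_k}\big(M_{k-1}^b+M_k^b-2\big),\qquad
\rho_k=\prod_{i\in I_k}\frac{p_*}{\pi(\eta_{i-1},\eta_i)}\in[p_*^\ell,1]. \label{eq:g}
\end{equation}
To first order, $M_s^b-1$ is a correlation with a virtual output, as in the detector of \cite{Weerakkody2017}. The exponential form is what makes it effective against every attack.

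An attacker could disable the drops by reporting zeros, so the operator must also check that they excite the outputs. Call a time $k>\ell$ \emph{covered} if
\begin{equation}
\sum_{b\subset I_k}\tilde\Delta_k^b(\tilde\Delta_k^b)^T\succeq T^{-2\varepsilon}\,\Pi . \label{eq:covered}
\end{equation}
Let $G_T$ be the number of times $0\le k<T$ that are not covered, including all $k\le\ell$. Let $q_T$ be the mean of $G_T$ in normal operation. The detector raises an alarm if
\begin{equation}
\sum_{\ell<k<T}g_k>\tau_1,\qquad\text{or}\qquad G_T>\tau_2,\qquad\text{or}\qquad\sum_{k<T}e^{\|z_k\|^2/4}>\tau_3, \label{eq:alarm}
\end{equation}
where
\[
\tau_1=5\cdot2^\ell\sqrt{6\ell/\delta}\;T^{1/2+\varepsilon/8},\qquad\tau_2=3q_T/\delta,\qquad\tau_3=3\cdot2^{m/2}T/\delta .
\]

For the analysis, let $\bar M_s^b$ be \eqref{eq:M} with $\nu_i$ in place of $z_i$. Then
\[
M_s^b=\bar M_s^b\,e^{D_s^b/2},\qquad D_s^b=\sum_{i\le s}d_i^T\tilde\Delta_i^b .
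\]
Let $\cF_k=\sigma(\omega,\eta_{0:k-1},\nu_{0:k})$. The outputs, reports, predictions and inputs up to time $k$ are $\cF_k$-measurable.

\begin{lemma}\label{lem:flip}
Consider an $\ell$-blind attacker. Fix $k>\ell$, $b\subset I_k$ and $s\in\{k-1,k\}$. Write $j=k-\ell$, $\bar M=\bar M_s^b$ and $D=D_s^b$.
\begin{enumerate}
\item[(a)] $\E[\rho_k(\bar M-1)\mid\cF_j]=0$, $\ \E\bar M^2\le T^{\varepsilon/4}$, and $\ \Prob(\bar M<T^{-\sqrt\varepsilon-\varepsilon/8})\le T^{-2}$.
\item[(b)] For every measurable $\psi$ that is bounded or nonnegative,
\begin{equation}
\E[\rho_k\bar M\psi(D)\mid\cF_j]=\E[\rho_k\bar M\psi(-D)\mid\cF_j]. \label{eq:symmetry}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\cF_j$, omit the superscript $b$ from $\Delta$, and let $\theta=\eta_{j:k-1}$.

(a) Given $\theta$ as well, the innovations after time $j$ are IID standard normal, and $\tilde\Delta_i$ is a function of $\nu_{j+1:i-1}$. So for every real $\gamma$,
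\[
\E\Big[\exp\sum_{i=j+1}^s\big(\gamma\nu_i^T\tilde\Delta_i-\tfrac{\gamma^2}2\|\tilde\Delta_i\|^2\big)\,\Big|\,\cF_j,\theta\Big]=1 .
\]
Taking $\gamma=1/2$ gives the first claim. Since $\sum_i\|\tilde\Delta_i\|^2\le\Lambda$, taking $\gamma=1$ gives the second. The Chernoff bound gives $\Prob(\sum_i\nu_i^T\tilde\Delta_i<-x)\le e^{-x^2/(2\Lambda)}$, and the choice $x=2\sqrt{\Lambda\log T}$ gives the third.

(b) We express all quantities as functions of $\theta$ and the \emph{true outputs} $y_{j+1},\dots,y_k$. Because the attacker is $\ell$-blind, the reports up to time $k$ do not depend on $\theta$ in these coordinates. By \eqref{eq:d}, neither do the distortions. From $\nu_i=y_i^v-C\hat x_i-d_i$ we obtain
\[
\Delta_i(\theta^b)=-\Delta_i(\theta),\qquad\nu_i(\theta^b)=\nu_i(\theta)-\Delta_i(\theta).
\]
Thus the flip $\theta\mapsto\theta^b$, with the true outputs held fixed, preserves $\|\Delta_i\|$ and $\nu_i-\Delta_i/2$. It changes the sign of $D$.

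Let $t_*$ be the largest $t\in\{j,\dots,s\}$ such that $\sum_{i\le t}\|\Delta_i\|^2\le\Lambda$. The vector $\Delta_{t+1}$ depends only on $\theta$ and the reports up to time $t$. So the event $\{t_*=t\}$ depends only on $(\theta,y_{j+1:t})$, and it is invariant under the flip. On this event, $\bar M$ and $D$ also depend only on $(\theta,y_{j+1:t})$.

Let $\varphi$ be the standard normal density on $\mathbb{R}^m$. The conditional density of $(\theta,y_{j+1:t})$ is $p_*^\ell\rho_k^{-1}\prod_{i=j+1}^t\varphi(\nu_i)$. Moreover,
\[
\varphi(\nu)\exp\big(\tfrac12\nu^T\Delta-\tfrac18\|\Delta\|^2\big)=\varphi(\nu-\Delta/2).
\]
The left side of \eqref{eq:symmetry} therefore equals
\[
p_*^\ell\sum_{t=j}^s\sum_\theta\int\mathbf{1}\{t_*=t\}\,\psi(D)\prod_{i=j+1}^t\varphi(\nu_i-\Delta_i/2)\;dy_{j+1:t}.
\]
Substituting $\theta^b$ for $\theta$ replaces $\psi(D)$ by $\psi(-D)$ and changes nothing else.
\end{proof}

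Taking $\psi(D)=e^{D/2}$ yields
\begin{equation}
\E[\rho_k(M_s^b-1)]=\E\big[\rho_k\bar M_s^b\big(\cosh(D_s^b/2)-1\big)\big]\ \ge\ 0 .
\end{equation}
So the attacker cannot offset a positive drift at one time by a negative drift at another. He could still try to hide the drift in rare events. The next proof excludes this by truncating $\psi$.

\begin{theorem}\label{thm:detector}
For large $T$, the detector \eqref{eq:alarm} has false alarm probability at most $\delta$, and it certifies that
\begin{equation}
\cD_\ell(T;C\cR)\le H+16H\log(\tau_3/H),\qquad H=\min\big\{T,\ cT^{1/2+2\sqrt\varepsilon}+3q_T/\delta\big\}. \label{eq:bound}
\end{equation}
\end{theorem}
\begin{proof}
\textit{Step 1: Separate the fluctuation.} Let $\psi(D)=\min(e^{D/2},3)$, with even part $\psi_e$ and odd part $\psi_o$. Then $|\psi_o|\le3/2$. If $e^{|D|/2}\le3$, then $\psi_e(D)=\cosh(D/2)$, and otherwise $\psi_e(D)\ge3/2$. In both cases $\psi_e(D)-1\ge\min(D^2,4)/8$. Define
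\[
\mu_k=\rho_k\sum_{b\subset I_k}\sum_{s=k-1}^k\Big(\bar M_s^b-1+\bar M_s^b\psi_o(D_s^b)\Big).
\]
Since $M_s^b\ge\bar M_s^b\psi(D_s^b)$, on every sample path
\begin{equation}
g_k-\mu_k\ \ge\ \frac{\rho_k}8\sum_{b\subset I_k}\sum_{s=k-1}^k\bar M_s^b\min\big((D_s^b)^2,4\big)\ \ge\ 0. \label{eq:drift}
\end{equation}
The variable $\mu_k$ is $\cF_k$-measurable. By Lemma \ref{lem:flip}, $\E[\mu_k\mid\cF_{k-\ell}]=0$ and $(\E\mu_k^2)^{1/2}\le5\cdot2^\ell T^{\varepsilon/8}$. Terms that are at least $\ell$ steps apart are uncorrelated, so
\begin{equation}
\E\Big(\sum_k\mu_k\Big)^2\le50\,\ell\,4^\ell\,T^{1+\varepsilon/4}=\delta\tau_1^2/3 . \label{eq:variance}
\end{equation}

\textit{Step 2: Bound the false alarms.} In normal operation $d_k=0$, so $g_k=\mu_k$. Also $\E e^{\|\nu_k\|^2/4}=2^{m/2}$. By \eqref{eq:variance} and Markov's inequality, each condition in \eqref{eq:alarm} has probability at most $\delta/3$.

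\textit{Step 3: Bound the clipped distortion.} We have $D_k^b-D_{k-1}^b=d_k^T\tilde\Delta_k^b$. At a covered time, therefore,
\[
\sum_{b\subset I_k}\sum_{s=k-1}^k\min\big((D_s^b)^2,4\big)\ge\frac12\sum_{b\subset I_k}\min\big((d_k^T\tilde\Delta_k^b)^2,1\big)\ge\frac{T^{-2\varepsilon}}2\min\big(\|\Pi d_k\|^2,1\big).
\]
By Lemma \ref{lem:flip}(a), all the $\bar M_s^b$ are at least $T^{-\sqrt\varepsilon-\varepsilon/8}$ outside an event of probability at most $2^{\ell+1}/T$. Outside this event, \eqref{eq:drift} gives
\begin{equation}
\sum_{k<T}\min\big(\|\Pi d_k\|^2,1\big)\le G_T+16\,p_*^{-\ell}\,T^{\sqrt\varepsilon+17\varepsilon/8}\sum_k(g_k-\mu_k). \label{eq:key}
\end{equation}
For large $T$ and every $\ell$-blind attacker, the following hold together with probability at least $1-\delta$: inequality \eqref{eq:key}, $|\sum_k\mu_k|\le\tau_1$, and $\sum_{k<T}e^{\|\nu_k\|^2/4}\le\tau_3$. Suppose that they hold and that no alarm is raised. Then $\sum_k(g_k-\mu_k)\le2\tau_1$ and $G_T\le\tau_2$. Since $9\varepsilon/4\le\sqrt\varepsilon$, the left side of \eqref{eq:key} is at most $H$.

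\textit{Step 4: Remove the clipping.} The set $\mathcal{I}=\{k<T:\|\Pi d_k\|>1\}$ has at most $H$ elements. The function $x\log(\tau_3/x)$ is increasing on $(0,T]$. By Jensen's inequality,
\[
\sum_{k\in\mathcal{I}}\|z_k\|^2\le4|\mathcal{I}|\log(\tau_3/|\mathcal{I}|)\le4H\log(\tau_3/H),
\]
and the same bound holds for $\nu_k$. Now use $\|\Pi d_k\|^2\le2\|z_k\|^2+2\|\nu_k\|^2$ on $\mathcal{I}$, and Step 3 for the other times.
\end{proof}

\section{Security from Packet Drops Alone}\label{sec:main}
It remains to bound $q_T$, which involves only normal operation. Fix $k>\ell$. For a block $J=\{t,\dots,t+h-1\}\subset I_k$, define
\[
E_J=\max_{b\subset J}\sum_{i\le k}\|\Delta_i^b\|^2 .
\]

\begin{lemma}\label{lem:cover}
Consider normal operation. Suppose that either
\begin{enumerate}
\item[(i)] $J=I_k$, and $C\cV_\ell=C\cR$ for some reports; or
\item[(ii)] $A$ is invertible, and $\cV_h=\cR$ for some reports.
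\end{enumerate}
Then there is an event $Z_J$, determined by $\eta$ and $z_{0:t+h-1}$, such that
\[
\Prob(Z_J\mid\eta,z_{0:t-1})\le cT^{-\varepsilon/(2r)},
\]
and such that $k$ is covered whenever $E_J\le\Lambda$ and $Z_J$ does not occur.
\end{lemma}
The proof is in Appendix \ref{app:cover}. We can now state the main result.

\begin{theorem}\label{thm:dichotomy}
Consider the system of Section \ref{sec:model} with the controller \eqref{eq:lqg}.
\begin{enumerate}
\item[(a)] If $C\cV_\ell=C\cR$ for some reports, then
\[
\cD_\ell(T;C\cR)=O\Big(\frac{T\log\log T}{\log T}\Big).
\]
\item[(b)] The whole output space $\mathbb{R}^m$ is protected if and only if
\begin{equation}
\dim C\cV_\ell=m\quad\text{for some $\ell$ and some reports } y^v_{0:\ell-1}. \label{eq:rank}
\end{equation}
If \eqref{eq:rank} fails, then $\cD_\infty(T;\mathbb{R}^m)\ge2T$ for large $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
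(a) Take $\varepsilon=1/100$ and $J=I_k$, and consider normal operation. Extend $(\eta,\nu)$ to a stationary process on all integer times. Since $\hat x_{t+1}=A_{\eta_t}(\hat x_t+K\nu_t)$,
\[
\|\hat x_t\|\le Y_t\triangleq\sum_{i=-\infty}^{t-1}\|A_{\eta_{t-1}}\cdots A_{\eta_i}\|\,\|K\nu_i\| .
\]
The sequence $Y_t$ is stationary. It has finite second moment by mean-square stability and Minkowski's inequality. For $b\subset I_k$ and $i\le k$, the vector $\Delta_i^b$ is linear in $\hat x_{k-\ell}$ and the innovations in $I_k$, with coefficients from a finite set. Hence
\begin{equation}
E_{I_k}\le c\Big(Y_{k-\ell}^2+\sum_{i\in I_k}\|\nu_i\|^2\Big). \label{eq:energy}
\end{equation}
By Markov's inequality and Lemma \ref{lem:cover}, time $k$ is uncovered with probability at most $c/\Lambda+cT^{-\varepsilon/(2r)}$. So $q_T=O(T/\log T)$, and Theorem \ref{thm:detector} applies with $H=O(T/\log T)$.

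(b) If \eqref{eq:rank} holds, then $C\cV_\ell=C\cR=\mathbb{R}^m$ by \eqref{eq:inclusions}, and (a) applies. Suppose that it fails. At each time $k$, the attacker can compute from his past reports a unit vector $f_k\perp C\cV_k$, for example by Gram--Schmidt. The number $f_k^TC\hat x_k(\theta)$ is the same for all $\theta$, so he can compute $f_k^TC\hat x_k$. The attack of Lemma \ref{lem:reflect} passes any admissible test with probability at least $1-\delta>\delta$. Its energy $4\sum_{k<T}(f_k^T\nu_k)^2$ exceeds $2T$ with probability tending to one.
\end{proof}

The vectors that span $C\cV_\ell$ are linear in the reports. For a given $\ell$, condition \eqref{eq:rank} can therefore be checked, with probability one, by a single rank computation with Gaussian reports. The theorem also has an almost sure form, which is the type of guarantee proved for additive watermarks in \cite{SK2017}.

\begin{corollary}\label{cor:as}
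Under the hypothesis of Theorem \ref{thm:dichotomy}(a), there is an asymptotic test that is passed almost surely in normal operation and has the following property. For every $\ell$-blind attacker, almost surely on the event that the test is passed, $\frac1T\sum_{k<T}\|\Pi d_k\|^2\to0$.
\end{corollary}
\begin{proof}
Take $\varepsilon=1/100$ and let $T$ run over the powers of two. The test requires that $\sum_kg_k\le T^{0.55}$ eventually, that $G_T/T\to0$, and that $\frac1T\sum_{k<T}e^{\|z_k\|^2/4}$ be bounded.

By \eqref{eq:variance}, Lemma \ref{lem:flip}(a) and the Borel--Cantelli lemma, almost surely $|\sum_k\mu_k|\le T^{0.55}$ and \eqref{eq:key} hold eventually. The averages of $e^{\|\nu_k\|^2/4}$ are bounded by the strong law. If the test is passed, the left side of \eqref{eq:key} is therefore $o(T)$. Step 4 of Theorem \ref{thm:detector}, with $\tau_3$ replaced by a random multiple of $T$, gives $\sum_{k<T}\|\Pi d_k\|^2=o(T)$. This extends to all $T$ because the sum is monotone.

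For normal operation it remains to show that $G_T/T\to0$. The fraction of times at which $Z_{I_k}$ occurs has mean at most $cT^{-\varepsilon/(2r)}$. These means are summable over the powers of two, so this fraction tends to zero almost surely. By \eqref{eq:energy} and the ergodic theorem, the time averages of $E_{I_k}$ are almost surely bounded. So the fraction of times with $E_{I_k}>\Lambda$ also tends to zero.
\end{proof}

When $A$ is invertible, as it is for a sampled continuous-time plant without delays, the answer is explicit.

\begin{theorem}\label{thm:subspace}
Suppose that $A$ is invertible. Then $\cV_{2n^2}=\cR$ for some reports. A subspace $\cY$ is protected if and only if $\cY\subset C\cR$. Otherwise $\cD_\infty(T;\cY)$ grows at least linearly in $T$.
\end{theorem}
\begin{proof}
The first claim is proved in Appendix \ref{app:subspace}. Together with Theorem \ref{thm:dichotomy}(a), it shows that $C\cR$ and its subspaces are protected. If $\cY\not\subset C\cR$, there is a unit vector $f\perp C\cR$ with $\Pi_\cY f\ne0$. By \eqref{eq:inclusions}, Lemma \ref{lem:reflect} applies with $f_k=f$. As in Theorem \ref{thm:dichotomy}(b), we get $\cD_\infty(T;\cY)\ge2\|\Pi_\cY f\|^2T$ for large $T$.
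\end{proof}

\section{Comparison with Other Watermarks}\label{sec:compare}
We now ask what the operator could gain by paying for a watermark. The following limits hold at any control cost.

\begin{theorem}\label{thm:limits}
Consider any general controller and a subspace $\cY\neq\{0\}$.
\begin{enumerate}
\item[(a)] $\cD_\infty(T;\cY)\ge(1/2-\delta)\sqrt T$ for large $T$.
\item[(b)] If $\cY\not\subset C\cR_{\max}$, then $\cD_\infty(T;\cY)$ grows at least linearly in $T$.
\item[(c)] Suppose that $A$ is invertible and $(A,K)$ is controllable. If the general controller protects $\cY$, then so does the controller \eqref{eq:lqg} on the lossy link.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a unit vector $f\in\cY$, and let $d_k=\gamma_kf$. Here the $\gamma_k$ are IID $\mathcal{N}(0,\kappa)$, drawn from the attacker's seed, and $\kappa=(1-2\delta)/\sqrt T$. The residues are then IID $\mathcal{N}(0,I+\kappa ff^T)$ and independent of $(\eta,\omega')$. The relative entropy with respect to normal operation is
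\[
\tfrac T2\big(\kappa-\log(1+\kappa)\big)\le T\kappa^2/4 .
\]
By Pinsker's inequality, the total variation distance is at most $(1-2\delta)/\sqrt8$. So the attack passes any admissible test with probability at least $1/2>\delta$. Its energy exceeds $\kappa T/2$ with probability tending to one.

(b) Choose a unit vector $f\perp C\cR_{\max}$ with $\Pi_\cY f\ne0$. By \eqref{eq:filter}, $\hat x_{k+1}=F_0\hat x_k+AKy_k^v+\eta_kBu_k$. The contribution of the inputs to $\hat x_k$ lies in $\cR_{\max}$, so $f^TC\hat x_k$ is a function of the past reports alone. Apply Lemma \ref{lem:reflect} as before.

(c) Here $\cX=\mathbb{R}^n$. Since $SA$ is invertible, $\im BL=\im B(B^TSB+U)^{-1}B^T=\im B$. Thus $\cR=\cR_{\max}$, and the claim follows from (b) and Theorem \ref{thm:subspace}.
\end{proof}

Drops also attain the exponent in (a) under a stronger stability assumption. Call the system \emph{stable under arbitrary drops} if there are $c_0$ and $\lambda\in(0,1)$ such that every product of $t$ factors from $\{A_0,A_1\}$, and every product of $t$ factors from $\{F_0,F_1\}$, has norm at most $c_0\lambda^t$. The first pair governs the closed loop and the second governs the controller. Since $F_0$ is always Schur stable, the assumption holds whenever $A$ is Schur stable and $BL$ is small enough.

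\begin{theorem}\label{thm:sqrt}
Suppose that $A$ is invertible and the system is stable under arbitrary drops. With the controller \eqref{eq:lqg}, every nonzero subspace $\cY\subset C\cR$ satisfies
\[
\cD_\infty(T;\cY)=T^{1/2+o(1)} .
\]
\end{theorem}
The proof is in Appendix \ref{app:sqrt}. Finally, there is a setting in which drops succeed and an additive watermark alone cannot.

\begin{corollary}\label{cor:eaves}
Suppose that the attacker also reads the transmitted packets $u_{0:k-1}$ before choosing $y_k^v$, but does not read the acknowledgements. On a lossless link, his undetected energy is at least $2T$ for large $T$, under every general controller. On the lossy link with the controller \eqref{eq:lqg}, it is $o(T)$ provided that $m=1$ and $CBLK\ne0$.
\end{corollary}
\begin{proof}
On a lossless link he can compute $\hat x_k$, so Lemma \ref{lem:reflect} applies with any fixed unit vector. On the lossy link, $u_{0:k-1}$ is a function of his past reports and $\eta_{0:k-2}$, so he is $1$-blind. Since $C\cV_1$ is spanned by $CBLKy_0^v$, Theorem \ref{thm:dichotomy}(a) applies with $\ell=1$.
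\end{proof}

\section{Examples}
\textit{Scalar plants.} Let $n=m=p=1$ and $A\ne0$. Then $CBLK\neq0$, so drops protect the sensor, even against the attacker of Corollary \ref{cor:eaves}. Moreover, $A_1=AU/(U+B^2S)$ and $0<1-KC<1$. Hence Theorem \ref{thm:sqrt} applies whenever $0<|A|<1$.

\textit{One actuator and many sensors.} Let $p=1$ and $LK\ne0$, with $A$ possibly singular. Flipping the single drop at time $i$ changes $\hat x_k$ by
\[
\pm\,u_i\,F_{\eta_{k-1}}\cdots F_{\eta_{i+1}}B .
\]
Since $\im(F_1-F_0)\subset\im B$, a product of $t$ factors applied to $B$ equals $F_0^tB$ plus a combination of $B,\dots,F_0^{t-1}B$. So, for every drop pattern, the last $n$ single flips span $\cR_{\max}$ when the last $n$ inputs are nonzero. Such inputs occur for suitable reports because $LK\ne0$.

It follows that $\cR=\cR_{\max}$ and that Theorem \ref{thm:dichotomy}(a) applies with $\ell=n$. Its proof then needs only the $n$ one-element masks, so the sums in \eqref{eq:g} and \eqref{eq:covered} can be restricted to them. If $(F_0,B)$ is controllable, the drops of one actuator protect all of $\im C$. By Remark \ref{rem:physical}, this secures the state estimate of a stable plant with any number of sensors.

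\section{Conclusion and Future Work}
We characterized when secret packet drops authenticate the sensors of an LQG system against arbitrary causal sensor attacks, with no change to the optimal controller. Under the assumptions of Theorems \ref{thm:limits}(c) and \ref{thm:sqrt}, an added watermark can neither enlarge the protected subspace nor improve the exponent of the undetected energy.

An added watermark may still improve performance over short horizons. Our constants are not optimized, they deteriorate as drops become rare, and the general detector uses $2^\ell$ masks. We have also not determined the growth rate of the undetected energy outside the assumptions of Theorem \ref{thm:sqrt}. For the other systems covered by Theorem \ref{thm:dichotomy}(a), we know only that it lies between order $\sqrt T$ and order $T\log\log T/\log T$. Closing this gap and treating links without acknowledgements are natural next steps.

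\appendices

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\begin{proof}
Condition on $\eta$. In normal operation the residues remain IID standard normal. Write $z_J=(z_i)_{i\in J}$ and $y_J^v=(y^v_i)_{i\in J}$.

\textit{Step 1: Find a nonzero determinant.} For $b\subset J$,
\[
\Delta_k^b=C\Phi\big(\hat x_{t+h}(\eta^b)-\hat x_{t+h}(\eta)\big),\qquad\Phi=F_{\eta_{k-1}}\cdots F_{\eta_{t+h}} .
\]
This is a linear function of $(\hat x_t,z_J)$. Set $\hat x_t=0$ in it. The map $z_J\mapsto y_J^v$ is then linear and triangular with unit diagonal, so it is onto. By time invariance, the state differences above, for $b\subset J$, span the subspace $\cV_h$ associated with the reports $y_J^v$.

In case (i), $\Phi=I$. In case (ii), the matrices $A$, $A_1=(I+BU^{-1}B^TS)^{-1}A$ and $I-KC$ are invertible, so $\Phi\cR=\cR$ by \eqref{eq:inclusions}. In both cases, the vectors $\Delta_k^b$ span $C\cR$ at $\hat x_t=0$ and some value $z_J=\zeta$. By linearity we may take $\|\zeta\|=1$.

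Choose $r$ masks that give a basis at this point. Let $\mathcal{P}(\hat x_t,z_J)$ be the determinant of the coordinates of the corresponding $r$ vectors in an orthonormal basis of $C\cR$. It is a homogeneous polynomial of degree $r$, and $\mathcal{P}(0,\zeta)\ne0$. These choices depend only on the drops in $I_k$ and on the position of $J$ in $I_k$, so there are finitely many cases.

\textit{Step 2: Show that the determinant is rarely small.} Set
\[
\kappa=T^{-\varepsilon}(r\Lambda)^{(r-1)/2},\qquad Z_J=\{|\mathcal{P}(\hat x_t,z_J)|\le\kappa\}.
\]
Condition also on $z_{0:t-1}$, which fixes $\hat x_t$, and on the component of $z_J$ orthogonal to $\zeta$. Then $\mathcal{P}$ is a polynomial of degree $r$ in the standard normal variable $\zeta^Tz_J$, with leading coefficient $\mathcal{P}(0,\zeta)$. On $Z_J$, this variable lies within $(\kappa/|\mathcal{P}(0,\zeta)|)^{1/r}$ of one of the $r$ complex roots. This has probability at most $c\kappa^{1/r}\le cT^{-\varepsilon/(2r)}$.

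\textit{Step 3: Deduce coverage.} Suppose that $E_J\le\Lambda$. The $r$ chosen vectors are then not truncated, and they lie in $C\cR$ by \eqref{eq:inclusions}. Their coordinate matrix has norm at most $\sqrt{r\Lambda}$. If $Z_J$ does not occur, its least singular value is at least $\kappa/(r\Lambda)^{(r-1)/2}=T^{-\varepsilon}$. This gives \eqref{eq:covered}.
\end{proof}

\section{Proof of Theorem \ref{thm:subspace}}\label{app:subspace}
\begin{proof}
It remains to show that $\cV_{2n^2}=\cR$ for some reports. We use a maximal dimension argument of the kind used for reversible switched systems \cite{Ge2001}. By \eqref{eq:counter},
\begin{equation}
F_0\cV_k\subset\cV_{k+1},\qquad BL\,\xi_k(\theta)\in\cV_{k+1}\quad\text{for every }\theta. \label{eq:grow}
\end{equation}
Let $n_k$ be the maximum of $\dim\cV_k$ over all reports. Since $F_0$ is invertible, $n_k$ is nondecreasing. Also $n_0=0$ and $n_k\le n$. So $n_{k+2n}=n_k$ for some $k\in\{0,2n,\dots,2n^2\}$.

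Fix this $k$ and reports $y^v_{0:k-1}$ that attain $n_k$. For every continuation of the reports and every $1\le s\le2n$, \eqref{eq:grow} and maximality give $\cV_{k+s}=F_0^s\cV_k$. Hence
\begin{equation}
BL\,\xi_{k+s-1}(\theta)\in F_0^s\cV_k \label{eq:member}
\end{equation}
for every $\theta$ and every continuation. The right side depends on neither.

For fixed $\theta$, the continuation can be chosen so that the counterfactual residues $z_i(\theta)=y_i^v-C\hat x_i(\theta)$, $i\ge k$, take any prescribed values. We have $\xi_k(\theta)=\hat x_k(\theta)+Kz_k(\theta)$ and
\[
\xi_{i+1}(\theta)=A_{\theta_i}\xi_i(\theta)+Kz_{i+1}(\theta).
\]
Taking differences between continuations shows that the span of the vectors $\xi_{k+s-1}(\theta)$ contains $\Psi\im K$ for every product $\Psi$ of at most $s-1$ factors from $\{A_0,A_1\}$. The sum of these subspaces grows strictly with $s$ until it becomes invariant. It therefore equals $\cX$ for $s\ge n$.

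By \eqref{eq:member}, $BL\cX\subset F_0^s\cV_k$ for $n\le s\le2n-1$. Thus
\[
\cV_k\supset\sum_{s=n}^{2n-1}F_0^{-s}BL\cX=F_0^{-(2n-1)}\cR=\cR .
\]
So $n_{2n^2}\ge n_k\geq\dim\cR$, and \eqref{eq:inclusions} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}
\begin{proof}
The lower bound is Theorem \ref{thm:limits}(a). For the upper bound, fix $\varepsilon\in(0,1/100]$. Let $h=2n^2$ and $\ell=Nh$, where $N$ will be chosen below. We show that $q_T=O(1)$.

Consider normal operation and a time $k>\ell$. Put $j=k-\ell$, and split $I_k$ into $N$ consecutive blocks of length $h$. By Theorem \ref{thm:subspace}, case (ii) of Lemma \ref{lem:cover} applies to each block. If $k$ is not covered, then either $Z_J$ occurs for at least $N/2$ blocks, or $E_J>\Lambda$ for at least $N/2$ blocks.

\textit{Step 1: Many small determinants.} Condition on $\eta$ and reveal the blocks in order. By Lemma \ref{lem:cover} and a union bound over sets of blocks, the first alternative has probability at most $cT^{-N\varepsilon/(4r)}$.

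\textit{Step 2: Many large energies.} In this step, the constants $c_1,c_2,c_3$ do not depend on $N$. Let $J$ start at time $t$, and let $b\subset J$. Up to time $t+h$, the difference $\hat x_i(\eta^b)-\hat x_i(\eta)$ is linear in $(\hat x_t,z_J)$, with coefficients from a finite set that does not depend on $N$. After that time it is multiplied by products of $F_0$ and $F_1$, which decay geometrically. Hence
\[
E_J\le c_1\big(\|\hat x_t\|^2+\|z_J\|^2\big).
\]
The decay of products of $A_0$ and $A_1$, with the Cauchy--Schwarz inequality, gives $\|\hat x_t\|^2\le c_2\sum_{i<t}\lambda^{t-i}\|z_i\|^2$. Summing over the blocks, we get
\[
\sum_JE_J\le c_3X,\qquad X=\sum_{0\le i<k}\gamma_i\|z_i\|^2,\qquad\gamma_i=\lambda^{\max(j-i,0)} .
\]
The residues are IID standard normal and $0<\gamma_i\le1$, so
\[
\E e^{X/4}=\prod_i(1-\gamma_i/2)^{-m/2}\le\exp\Big(\frac m2\Big(\ell+\frac1{1-\lambda}\Big)\Big).
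\]
The second alternative implies $X>N\Lambda/(2c_3)$. By Markov's inequality, it has probability at most $cT^{-N\varepsilon/(8c_3)}$.

\textit{Step 3: Choose the window.} Take $N\ge\max(4r,8c_3)/\varepsilon$. Each $k>\ell$ is then uncovered with probability at most $c/T$, so $q_T=O(1)$. Theorem \ref{thm:detector} gives
\[
\cD_\infty(T;\cY)\le\cD_\ell(T;C\cR)\le cT^{1/2+2\sqrt\varepsilon}\log T .
\]
Since $\varepsilon$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\end{document}
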